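\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\sgn{\mathop{\rm sgn}}
\def\tr{\mathop{\rm tr}}
\def\KL{\mathop{\rm KL}}
\def\argmin{\mathop{\rm arg\,min}}
\def\hbeta{\widehat\beta}
\def\hsigma{\widehat\sigma}
\def\htheta{\widehat\theta}
\def\init{\widehat\beta^{(init)}}
\def\scrA{\mathscr A}
\def\scrB{\mathscr B}
\def\scrT{\mathscr T}
\def\Inf{\mathcal I}

\begin{document}

\title[The number of confidence intervals that must fail]{The Number of Confidence Intervals That Must Fail in High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and Zhang constructed confidence intervals of length $O(n^{-1/2})$ for all $p$ coefficients of a sparse linear model under the condition $s\log p\ll n^{1/2}$. This paper asks how many of the intervals can be saved when the condition fails. The design is deterministic, $p\ge n^{1+\gamma}$, $(\log p)^4\ll n$, and the sparsity $s$ lies between $n^{1/2}$ and $n$ up to explicit logarithmic factors. If the largest sparse eigenvalue of order $n/\log p$ is bounded, then for every method there is an $s$-sparse vector at which at least a constant times $(s\log p)^2/n$ intervals are too long or undercover. This order is attained on typical Gaussian designs with well-conditioned covariance. For intervals whose length is a large multiple of $\sqrt{(\log p)/n}$, the minimax number of misses has the exact order $s^2(\log p)/n$ on every design whose sparse eigenvalues are bounded above and below. When such a design has coherence $O(\sqrt{(\log p)/n})$, a new, computationally expensive initial estimator gives nearly nominal coverage to all but $O(s^2(\log p)^4/n)$ of the original intervals, whereas the scaled Lasso may lose every nonzero coefficient.
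\end{abstract}

\maketitle

\section{Introduction}

Bias correction has become a standard route to statistical inference in regression with more variables than observations. The low-dimensional projection estimator (LDPE) of Zhang and Zhang \cite{ZZ14}, and the related estimators of \cite{vdGBRD14,JM14}, express the estimation error of each coefficient as a Gaussian term of order $n^{-1/2}$ plus a remainder of order $s(\log p)/n$, where $s$ measures sparsity. All $p$ confidence intervals are therefore valid when $s\log p\ll n^{1/2}$. After thresholding, large coefficients are separated from zero coefficients when $s\sqrt{\log p}\ll n^{1/2}$. Both conditions are much stronger than the condition $s\log p\ll n$ for consistent estimation.

Much is known about this gap for a single coefficient. For Gaussian designs with unknown covariance and $s\le p^{c}$, $c<1/2$, the minimax length of a confidence interval is of the order $n^{-1/2}+s(\log p)/n$ \cite{CG17}. With known covariance, root-$n$ inference remains possible at nearly linear sparsity if the coefficients are fixed before the design is drawn \cite{JM18,BZ22}. For deterministic designs and convex parameter sets, including $\ell_1$ balls, nearly optimal intervals were derived in \cite{AKK20}. For Gaussian designs with signal and noise that may both depend on the design, a sample size of order $s^2$ is necessary for sup-norm recovery \cite{CLTZ26}.

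However, lower bounds of this kind show only that \emph{one} coefficient is lost. They do not say whether a table of $p$ intervals contains a few wrong entries or is wrong at every variable of interest. The question already arises in the simulation study of \cite{ZZ14}, where $s(\log p)/\sqrt n$ is about 5 or 17. The mean coverage there is at least 95\%, while the coverage for the largest coefficients drops to 90\% in one setting. Positive results on average coverage are available for Gaussian designs \cite{JM13,CMW23}. The closest is that of Javanmard and Montanari \cite{JM13}, who control the bias on average over coordinates when $s(\log p)^2\ll n$ and the precision matrix can be estimated accurately. We are not aware of a lower bound for the number of failures, or of an upper bound of smaller order than $s$ under sparse eigenvalue conditions alone.

We count the failures in the setting of \cite{ZZ14}, with a deterministic design and a worst-case coefficient vector. We assume $p\ge n^{1+\gamma}$ and $(\log p)^4\ll n$, and let $s$ range from $n^{1/2}$ to $n$ up to logarithmic factors specified in Section 3. Our main result is a lower bound for every design whose largest sparse eigenvalue of order $n/\log p$ is bounded. Whatever the method, a number of order $(s\log p)^2/n$ of the intervals of length $O(n^{-1/2})$ must fail, and so must a number of order $s^2(\log p)/n$ of the intervals of length $O(\sqrt{(\log p)/n})$. This holds for exactly sparse vectors and known noise level. The first order is attained on typical well-conditioned Gaussian designs. The second is attained, for a large enough constant in the length, on every design whose smallest sparse eigenvalue is also bounded away from zero. The two sparsity conditions of \cite{ZZ14} are exactly the requirements that these two numbers tend to zero.

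The main difficulty in the lower bound is that the design has no randomness to exploit. We need to imitate a sum of $m$ columns by other columns at an $\ell_1$ cost of $\sqrt{mn/\log p}$. For Gaussian matrices this follows from the $\ell_1$ quotient property \cite{Woj10}. For general matrices, the width estimate of \cite{GG84} gives a null vector with the right ratio of $\ell_1$ and $\ell_2$ norms, but does not let us prescribe the number or position of its large entries. We construct the imitation from a Riesz product \cite{Rie18}. We then make it sparse by random rounding and a second moment calculation of the kind used in sparse detection \cite{ITV10}. Since $s\gtrsim n^{1/2}$, the rounded vector need not be undetectable. It is enough that it reveals little information \emph{per hidden coefficient}.

\section{Methodology}

Consider the linear model
\begin{equation}\label{LM}
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),
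\end{equation}
with a deterministic design $X=(x_1,\ldots,x_p)\in\R^{n\times p}$ and $\|x_j\|_2^2=n$. Put $\lambda=\sigma\sqrt{(2/n)\log p}$. For $s\ge1$, the sparse class and the capped-$\ell_1$ class of \cite{ZZ14} are
\[
\scrB_0(s)=\{\beta:\|\beta\|_0\le s\}\ \subset\ \scrB_1(s)=\Big\{\beta:\sum_{j=1}^p\min(|\beta_j|/\lambda,1)\le s\Big\}.
\]
We assume throughout that, for a fixed $\gamma>0$,
\begin{equation}\label{dim}
p\ge n^{1+\gamma},\qquad (\log p)^4/n\to0 .
\end{equation}
Let $\phi_-(d)$ and $\phi_+(d)$ be the smallest and largest eigenvalues of the matrices $X_B^TX_B/n$ with $|B|\le d$. The sparse Riesz condition \cite{ZH08} is
\begin{equation}\label{src}
0<c_*\le\phi_-(d),\qquad \phi_+(d)\le c^*,\qquad d=\lceil c_0n/\log p\rceil,
\end{equation}
for fixed positive $c_0,c_*,c^*$. We write $\|\cdot\|$ for the spectral norm, $e_j$ for the $j$th coordinate vector, and $|h|_{(m)}$ for the $m$th largest of the $|h_j|$. The letters $c$ and $C$ denote positive constants that depend only on the fixed constants in the hypotheses and may change between occurrences. All statements are for sufficiently large $n$.

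\subsection{Counting failures}
Fix $w\ge1$ and $K\ge1$. For a parameter set $\scrB$, define
\begin{align}
N^*(\scrB;w)&=\inf_{\hbeta}\sup_{\beta\in\scrB}\#\Big\{j: P_\beta\big(|\hbeta_j-\beta_j|>w\sigma/\sqrt n\big)>1/3\Big\},\label{N}\\
M^*(\scrB;K)&=\inf_{\hbeta}\sup_{\beta\in\scrB}E_\beta\,\#\big\{j:|\hbeta_j-\beta_j|>K\lambda\big\}.\label{M}
\end{align}
The infima are over all estimators, including those that use $\sigma$ and $s$.

These definitions apply to confidence intervals through their midpoints. For any system of $p$ intervals, there are a $\beta\in\scrB$ and $N^*(\scrB;w)$ indices $j$ for which the $j$th interval, with probability greater than $1/3$, misses $\beta_j$ or is longer than $2w\sigma/\sqrt n$. Likewise, $M^*(\scrB;K)$ is the minimax expected number of misses of intervals of length $2K\lambda$. This is the order of length needed for simultaneous inference and variable selection.

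\subsection{Score vectors}
Let $Z=(z_1,\ldots,z_p)$ be a matrix of score vectors that depends on $X$ only, scaled so that $z_j^Tx_j=n$. Given an initial estimator $\init$, the LDPE and its error are
\begin{equation}\label{LDPE}
\hbeta=\init+Z^T(y-X\init)/n,\qquad \hbeta-\beta=Z^T\varepsilon/n+Rh,
\end{equation}
where $R=Z^TX/n-I$ and $h=\beta-\init$. With $\tau_j=\|z_j\|_2/n\ge n^{-1/2}$, the confidence intervals of \cite{ZZ14} are
\begin{equation}\label{CI}
\hbeta_j\pm\hsigma\tau_j\Phi^{-1}(1-\alpha/2).
\end{equation}
We consider two conditions on the scores. The first is
\begin{equation}\label{S1}
\max_{j,k}|R_{jk}|\le C_2\sqrt{(\log p)/n},\qquad \max_{|B|\le d}\|Z_B\|\le C_2\sqrt n .
\end{equation}
With $|B|=1$ in place of $|B|\le d$, this amounts to the usual bounds on the bias and noise factors of \cite{ZZ14}. Under (\ref{src}), condition (\ref{S1}) holds for $Z=X$ whenever the coherence $\max_{j\ne k}|x_j^Tx_k|/n$ is $O(\sqrt{(\log p)/n})$. The second condition is a near isometry:
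\begin{equation}\label{S2}
\|R_{B,B'}\|\le C_2\sqrt{k(\log p)/n}\quad\hbox{whenever }|B|\vee|B'|\le k\le d .
\end{equation}

We also need scores for contrasts of arbitrary size. For $a\in\R^p$, let $\zeta(a)$ be a minimizer over $\zeta\in\R^n$ of
\[
\|\zeta\|_2/\sqrt n+\sqrt{n/\log p}\,\|X^T\zeta/n-a\|_\infty .
\]
Finally, let $\{\hbeta^{(0)},\hsigma\}$ be the scaled Lasso \cite{SZ12}, the joint minimizer in $\{b,\sigma\}$ of $\|y-Xb\|_2^2/(2\sigma n)+\sigma/2+\lambda_0\|b\|_1$, with $\lambda_0=8\sqrt{(\log p)/n}$. The following facts are standard.

\begin{proposition}\label{prop-1}
Suppose (\ref{src}) holds.

(i) For all $a\in\R^p$, $\|\zeta(a)\|_2\le C\sqrt n\|a\|_2$ and $\|X^T\zeta(a)/n-a\|_\infty\le C\|a\|_2\sqrt{(\log p)/n}$.

(ii) If $s\le cn/\log p$ and $\beta\in\scrB_1(s)$, then with probability at least $1-3/p$,
\begin{equation}\label{pilot}
\|\hbeta^{(0)}-\beta\|_1\le C_1s\lambda,\qquad \sigma/2\le\hsigma\le2\sigma,
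\end{equation}
for a constant $C_1$. If $s(\log p)/n\to0$, then $\hsigma/\sigma\to1$ in probability, uniformly in $\scrB_1(s)$.
\end{proposition}

\subsection{A refitted initial estimator}
The initial estimator enters the theory of \cite{ZZ14} through its $\ell_1$ error. That error controls the largest entry of the bias $Rh$, but not the number of large entries. To control this number, we require the residual to pass a test for each pattern in which large errors could occur.

For $1\le k\le n$, let $\scrA_k\subset\{-1,0,1\}^p$ consist of the following vectors.
\begin{enumerate}
\item[(a)] All vectors with exactly $k$ nonzero entries.
\item[(b)] For each $v=\pm e_{l_1}\pm\cdots\pm e_{l_k}$, with repetitions allowed, and each $m\le n$, the vector that carries the signs of the $m$ entries of $Rv$ of largest magnitude and is zero elsewhere. Ties are broken by index, and a zero entry receives the sign $+1$.
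\end{enumerate}
The patterns in (b) may have many more than $k$ nonzero entries, yet $|\scrA_k|\le(n+1)(2p)^k$. Let $\scrT_k=\{\zeta(a),Za: a\in\scrA_k\}$ and define
\begin{equation}\label{refit}
\init=\argmin_b\Big\{\|b-\hbeta^{(0)}\|_1:\ |\zeta^T(y-Xb)|\le8\hsigma\|\zeta\|_2\sqrt{k\log p}\quad\forall\,\zeta\in\scrT_k,\ k\le n\Big\},
\end{equation}
with $\init=\hbeta^{(0)}$ if the constraints are infeasible. This is a linear program in the spirit of the Dantzig selector \cite{CT07} and the polyhedral estimates of \cite{JN20}. It uses neither $s$ nor $\sigma$. It has exponentially many constraints, and its purpose is to show what is statistically possible.

\section{Theoretical Results}

We first state the lower bounds. We then bound the number of failures of (\ref{refit}) and of the LDPE based on it, and combine the results into exact orders. The conditions are checked for Gaussian designs in Subsection 3.4. Proofs are in the Appendix.

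\subsection{Lower bounds, deterministic design}

\begin{theorem}\label{th-lower}
Fix $w\ge1$ and $K\ge1$, and suppose (\ref{dim}) holds.

(i) Suppose $\phi_+(d)\le c^*$ with $d$ as in (\ref{src}), and let $\scrB=\scrB_0(s)$ with $s\le n/(\log p)^3$. Then
\begin{align}
N^*(\scrB;w)&\ge c\,(s\log p)^2/n&&\hbox{if }s\ge C\sqrt n,\label{low-N}\\
M^*(\scrB;K)&\ge c\,s^2(\log p)/n&&\hbox{if }s\ge C\sqrt{n\log p}.\label{low-M}
\end{align}

(ii) Under the same condition on $X$ and with $\scrB=\scrB_1(s)$, (\ref{low-N}) holds for $s\le n/(\log p)^2$ and (\ref{low-M}) holds for $s\le n/\log p$.

(iii) With no condition on $X$,
\begin{align*}
N^*(\scrB_1(s);w)&\ge\lfloor cs^2(\log p)/n\rfloor/8&&\hbox{if }s\le n/(\log p)^2,\\
M^*(\scrB_1(s);K)&\ge\lfloor cs^2/n\rfloor/8&&\hbox{if }s\le n/\log p .
\end{align*}
\end{theorem}

Part (iii) is elementary and uses only a projection to the null space of $X$. Parts (i) and (ii) gain the factor $\log p$ that makes the bounds sharp. They hold for every design with bounded $\phi_+(d)$, however small its coherence may be.

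\begin{remark}
The least favorable $\beta$ depends on $X$. For a standard Gaussian design and a $\beta$ fixed in advance, the bias is negligible with high probability when $s\ll n/(\log p)^2$ \cite{JM18}. By Theorem \ref{th-lower} (i), a typical realization of this design still has sparse vectors at which a number of order $(s\log p)^2/n$ of the intervals fail. The restriction $s\le\sqrt p$, common in lower bounds for one coefficient, is not needed.
\end{remark}

\subsection{Upper bounds}
The first upper bound places no condition on the scores $Z$.

\begin{theorem}\label{th-sim}
Suppose (\ref{dim}) and (\ref{src}) hold, $s\le cn/\log p$, and $\beta\in\scrB_1(s)$. Let $\init$ be as in (\ref{refit}). There is a constant $K_0$ such that, with probability at least $1-4/p$, $\|\init-\beta\|_1\le2C_1s\lambda$ and
\begin{equation}\label{profile}
|\init-\beta|_{(m)}\le\frac{K_0\lambda}{2}\Big(1+s\sqrt{\frac{\log p}{nm}}\Big),\qquad m=1,\ldots,n .
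\end{equation}
In this event, $\#\{j:|\init_j-\beta_j|>K_0\lambda\}\le s^2(\log p)/n$.
\end{theorem}

\begin{remark}
Suppose we select the variables with $|\init_j|>K_0\lambda$. In the event of Theorem \ref{th-sim}, the selected variables with $\beta_j=0$ and the omitted variables with $|\beta_j|>2K_0\lambda$ together number at most $s^2(\log p)/n$. Under the sparsity condition of \cite[Theorem 3]{ZZ14} there are none. Their number is $o(s)$ in the whole range $s\log p\ll n$.
\end{remark}

Next we consider the individual intervals (\ref{CI}), with their usual length and critical value.

\begin{theorem}\label{th-ind}
Suppose (\ref{dim}), (\ref{src}) and (\ref{S1}) hold, and fix $\delta\in(0,1]$. Let $\hbeta$ be the LDPE (\ref{LDPE}) with the initial estimator (\ref{refit}). Define $m_*$ in one of the following ways, where $C$ does not depend on $\delta$.

(i) Let $m_*=Cs^2(\log p)^4/(n\delta^4)$, and suppose $m_*<d$.

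(ii) Let $m_*=Cs^2(\log p)^2/(n\delta^2)$, and suppose $m_*<s$ and (\ref{S2}) holds.

\noindent Then, for every $\beta\in\scrB_1(s)$, with probability at least $1-4/p$,
\begin{equation}\label{count}
\#\big\{j:|\hbeta_j-\beta_j-z_j^T\varepsilon/n|>\delta\sigma/\sqrt n\big\}\le m_* .
\end{equation}
Consequently, all but at most $m_*/\delta$ of the intervals (\ref{CI}) have coverage probability within $2\delta+o(1)$ of $1-\alpha$, where the $o(1)$ is uniform in $j$ and $\beta$.
\end{theorem}

Part (ii) is a deterministic version of the averaging argument of \cite{JM13}. We include it to show that (\ref{low-N}) cannot be improved. Part (i) needs no near isometry and depends on the refit, as the example in Section 4 shows. Its proof uses Maurey's sampling argument \cite{Pis81} to show that only a small number of bias patterns are possible. When $s\ll n/(\log p)^4$, the number of failures in part (i) is $o(s)$, so it is negligible even in comparison with the sparsity.

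\subsection{The minimax number of failures}

\begin{theorem}\label{th-exact}
Suppose (\ref{dim}) and (\ref{src}) hold. Let $\scrB=\scrB_1(s)$, or let $\scrB=\scrB_0(s)$ and $s\le n/(\log p)^3$. Fix $K\ge K_0\vee1$.

(i) For $C\sqrt{n\log p}\le s\le cn/\log p$,
\[
M^*(\scrB;K)\asymp s^2(\log p)/n .
\]

(ii) Suppose some $Z$ satisfies (\ref{S1}) and (\ref{S2}), and fix $w\ge1+2C_2$. For $C\sqrt n\le s\le cn/(\log p)^2$,
\[
N^*(\scrB;w)\asymp(s\log p)^2/n .
\]

(iii) Suppose some $Z$ satisfies (\ref{S1}), and fix $w\ge1+2C_2$. For $C\sqrt n\le s\le n/(\log p)^3$,
\[
c\,s^2(\log p)^2/n\le N^*(\scrB;w)\le Cs^2(\log p)^4/n .
\]
\end{theorem}

\subsection{Checking conditions by random matrix theory}

\begin{proposition}\label{prop-2}
Suppose (\ref{dim}) holds. Let $\widetilde X$ have iid $N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal and eigenvalues in a fixed compact subset of $(0,\infty)$. Let $X$ be its column standardized version. For suitable constants, with probability tending to one, (\ref{src}) holds and some $Z$ satisfies (\ref{S1}) and (\ref{S2}).
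\end{proposition}

No sparsity of $\Sigma^{-1}$ is required. Since (\ref{S1}) and (\ref{S2}) are convex constraints on $Z$ determined by $X$, such scores can be defined without knowledge of $\Sigma$. We do not claim that the Lasso scores of \cite{ZZ14} always satisfy them.

\section{An Example}

The number of failures in Theorem \ref{th-ind} grows gradually with $s$. With the scaled Lasso as the initial estimator, the LDPE can instead lose all the nonzero coefficients as soon as $s$ reaches $\sqrt n$.

\begin{proposition}\label{prop-3}
Let $p=n^2$ and $s=\lfloor\sqrt n\rfloor$. There are designs satisfying (\ref{src}), and (\ref{S1}) with $Z=X$, and vectors $\beta$ with $s$ nonzero entries, with the following property. If $\init$ and $\hsigma$ are given by the scaled Lasso with any penalty level $\lambda_0\ge1.1\sqrt{(2/n)\log p}$, then the coverage probability of (\ref{CI}) tends to zero uniformly over the nonzero $\beta_j$.
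\end{proposition}

With the same design and scores, Theorem \ref{th-ind} (i) shows that the initial estimator (\ref{refit}) reduces the number of failures from at least $\lfloor\sqrt n\rfloor$ to $O((\log n)^4)$. In the example, both initial estimators have $\ell_1$ error $O(s\lambda)$, so the $\ell_1$ error cannot explain the difference.

\section{Discussion}

Beyond the square root of the sample size, inference for individual coefficients deteriorates at a definite rate. Under the conditions of Theorem \ref{th-exact}, the number of lost coefficients is $s^2/n$ times a power of $\log p$. The power is one for intervals on the scale of simultaneous inference, and two for root-$n$ intervals when nearly isometric scores exist.

Several questions remain. There is a gap of $(\log p)^2$ in Theorem \ref{th-exact} (iii), and we do not know whether (\ref{src}) implies the existence of scores satisfying (\ref{S1}). The sharp lower bounds begin a factor $\log p$ above the two sparsity thresholds of \cite{ZZ14}, so they do not locate the first failure. We do not know whether they hold without a bound on $\phi_+(d)$. Finally, it would be useful to know whether a polynomial time method can match (\ref{refit}) under (\ref{src}) alone.

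\section{Appendix}

Let $U=X/\sqrt n$, with unit columns $u_k$, and let $g_{kl}=u_k^Tu_l$. Put $t=\sqrt{2\log p}$ and $\nu=\gamma/(2+2\gamma)$, so that $n/p\le p^{-2\nu}$ by (\ref{dim}).

\medskip
{\bf Proof of Proposition \ref{prop-1}.} (i) Given $h\in\R^p$, split the indices into blocks $B_0,B_1,\ldots$ of size $d$ in decreasing order of $|h_j|$. Then $\sum_{i\ge1}\|h_{B_i}\|_2\le\|h\|_1/\sqrt d$ and $\sqrt{c_*}\|h_{B_0}\|_2\le\|Uh\|_2+\sqrt{c^*}\sum_{i\ge1}\|h_{B_i}\|_2$. With $C_0=1+\sqrt{c^*/c_*}$, it follows that
\begin{equation}\label{width}
\|h\|_2\le c_*^{-1/2}\|Uh\|_2+C_0\|h\|_1/\sqrt d .
\end{equation}
The right-hand side is the support function of the compact convex set
\[
\{U^Tv+v':\|v\|_2\le c_*^{-1/2},\ \|v'\|_\infty\le C_0/\sqrt d\}.
\]
This set therefore contains the Euclidean unit ball. Writing $a/\|a\|_2=U^Tv+v'$ and taking $\zeta=\sqrt n\|a\|_2v$, we see that the minimum defining $\zeta(a)$ is at most $C\|a\|_2$.

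(ii) If $|S|\le s$ and $\|h_{S^c}\|_1\le2\|h_S\|_1$, then $\|h\|_1\le3\sqrt s\|h\|_2$. For small $c$, (\ref{width}) gives $\|Uh\|_2^2\ge c_*\|h\|_2^2/4$, so the squared compatibility factor is at least $c_*/4$. We apply \cite[Theorem 4 (i)]{ZZ14}, which rests on \cite{SZ12}, with the constants $\xi=2$, $A=4$ and $\epsilon=1/p$ there. It states that, for $\beta\in\scrB_1(s)$ and sufficiently small $s(\log p)/n$, each of the bounds
\[
\|\hbeta^{(0)}-\beta\|_1\le Cs\sigma^*\sqrt{(\log p)/n},\qquad|\hsigma/\sigma^*-1|\le Cs(\log p)/n
\]
fails with probability at most $1/p$, where $\sigma^*=\|\varepsilon\|_2/\sqrt n$. The assertions follow because $\sigma^*/\sigma\to1$ in probability and $P(|\sigma^*/\sigma-1|>1/4)\le1/p$. \hfill$\square$

\medskip
The proof of Theorem \ref{th-lower} requires two lemmas. Let $\omega=(\omega_1,\ldots,\omega_m)$, where the $\omega_i=(j_i,\xi_i)$ are independent and uniform on $\{1,\ldots,p\}\times\{-1,1\}$, and let $\pi=\sum_{i\le m}\xi_ie_{j_i}$. The first lemma imitates $U\pi$ with a widely spread vector of small $\ell_1$ norm.

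\begin{lemma}\label{lm-1}
Suppose (\ref{dim}) holds and $\phi_+(d)\le c^*$. Fix $\kappa\in(0,1)$. There is a constant $C_\kappa$ such that, for $m\ge C_\kappa(\log p)^2$, some function $b=b(\omega)\in\R^p$ satisfies $E\|U(\pi-b)\|_2^2\le\kappa m$ and
\begin{equation}\label{b-bounds}
E\|b\|_1\le C_\kappa\sqrt{\frac{mn}{\log p}},\qquad E\|b\|_2^2\le mp^{-\nu},\qquad E\sum_{k,l}|b_kb_l|g_{kl}^2\le\frac{C_\kappa m}{\log p}.
\end{equation}
\end{lemma}

{\bf Proof.} For $f\in\R^n$ and $|B|\le d$, we have $\sum_{k\in B}(f^Tu_k)^2\le c^*\|f\|_2^2$. Call $k$ \emph{exceptional for $f$} if $|f^Tu_k|>\|f\|_2\sqrt{c^*/d}$. Fewer than $d$ indices are exceptional for any given $f$. Let $F=(n/p)UU^T$. Then $\tr F=n$, and splitting the columns into blocks of size $d$ gives $\|F\|\le2c^*n/d$.

\emph{Step 1: the average squared correlation.} We show that
\begin{equation}\label{chi}
\chi:=\frac n{p^2}\sum_{k,l}g_{kl}^2\le C .
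\end{equation}
We have $\chi=\tr(F^2)/n\ge1$, and $\chi$ is the average over $k$ of the numbers $u_k^TFu_k\le\|F\|$. Hence at least $p/(2\|F\|)\ge pd/(4c^*n)$ indices satisfy $u_k^TFu_k\ge\chi/2$.

Let $f\sim N(0,F/n)$. Since $E\|f\|_2^2=1$, Gaussian concentration gives $P(\|f\|_2>2)\le e^{-d/(4c^*)}\le1/p$. Thus the expected number of $k$ with $|f^Tu_k|>2\sqrt{c^*/d}$ is at most $d$. Counting only the indices found above, we obtain
\[
P\big\{N(0,1)^2>8c^*n/(d\chi)\big\}\le4c^*n/p\le4c^*p^{-2\nu}.
\]
This forces $8c^*n/(d\chi)\ge\nu\log p$, and (\ref{chi}) follows.

\emph{Step 2: the Riesz product.} Let $S=F+\kappa I$, $L=\kappa\nu\log p$ and $\rho=\sqrt{L/m}$. Define
\[
f_{ik}=\sqrt n\,\xi_iu_{j_i}^TS^{-1}u_k,\qquad
r_k=\frac12\Big\{\prod_{i=1}^m(1+\rho f_{ik})-\prod_{i=1}^m(1-\rho f_{ik})\Big\},\qquad
b_k=\frac{\sqrt n}{\rho p}\,r_k .
\]
The vectors $(f_{ik})_{k\le p}$ are iid in $i$ with mean zero. Since $Eu_{j_i}u_{j_i}^T=F/n$, their covariances are
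\[
H_{kl}=Ef_{ik}f_{il}=u_k^TS^{-1}FS^{-1}u_l .
\]
Because $\|S^{-1}FS^{-1}\|\le1/(4\kappa)$, we always have $e^{L|H_{kl}|}\le p^\nu$. If $l$ is not exceptional for $S^{-1}FS^{-1}u_k$, then
\begin{equation}\label{H}
L|H_{kl}|\le\nu(\log p)\sqrt{c^*/d}\le1 .
\end{equation}

\emph{Step 3: the size of $b$.} The vector $\sqrt nS^{-1}u_k$ has norm at most $\sqrt n/\kappa$. For $m\ge C_\kappa(\log p)^2$, we have $\rho(\sqrt n/\kappa)\sqrt{c^*/d}\le1$. Therefore $\rho|f_{ik}|>1$ only if $j_i$ is exceptional for this vector, and
\[
Ef_{ik}^2\,I\{\rho|f_{ik}|>1\}\le c^*n/(\kappa^2p).
\]
For all real $x$ and $x'$,
\[
|1+x||1+x'|\le(1+x)(1+x')+8x^2I\{|x|>1\}+8x'^2I\{|x'|>1\}.
\]
With $x=\pm\rho f_{ik}$ and $x'=\pm\rho f_{il}$, the expectation of the right-hand side is at most $1+\rho^2|H_{kl}|+16\rho^2c^*n/(\kappa^2p)$. We multiply over $i$ and use $Ln/p\to0$. The same calculation applies with $x'=0$. This gives
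\begin{equation}\label{r}
E|r_kr_l|\le2e^{L|H_{kl}|},\qquad E|r_k|\le2 .
\end{equation}
Hence $E\|b\|_1\le2\sqrt{mn/L}$ and $E\|b\|_2^2\le2mnp^{\nu-1}/L\le mp^{-\nu}$. For each $k$, (\ref{H}) fails for fewer than $d$ indices $l$, and the sum of $g_{kl}^2$ over them is at most $c^*$. By (\ref{chi}) and (\ref{r}),
\[
E\sum_{k,l}|b_kb_l|g_{kl}^2\le\frac mL\big(2e\chi+2c^*np^{\nu-1}\big)\le\frac{C_\kappa m}{\log p}.
\]

\emph{Step 4: the image of $b$.} Expanding the products gives $r_k=\sum_{|T|\ {\rm odd}}\rho^{|T|}\prod_{i\in T}f_{ik}$. Terms with different sets $T$ are orthogonal in $L^2$. Write $b=b'+b''$, where $b'$ collects the terms with $|T|=1$. Then $Ub'=FS^{-1}U\pi$, so that
\[
E\|U(\pi-b')\|_2^2=\kappa^2E\|S^{-1}U\pi\|_2^2=m\kappa^2\tr(S^{-1}FS^{-1})/n\le\kappa m/4 .
\]
Since $\binom mq\rho^{2q}\le L^q/q!$,
\[
E\|Ub''\|_2^2\le\frac{mn}{Lp^2}\sum_{k,l}|g_{kl}|\big\{\sinh(L|H_{kl}|)-L|H_{kl}|\big\}.
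\]
Fix $k$. If $l$ is exceptional for neither $u_k$ nor $S^{-1}FS^{-1}u_k$, the summand is at most $C(\log p)^3/d^2$, by (\ref{H}) and the bound $\sinh x-x\le x^3$ on $[0,1]$. There are fewer than $2d$ other indices $l$. By $\sinh x\le xe^x$ and the Cauchy--Schwarz inequality, their total contribution is at most $Lp^\nu\sum_l|g_{kl}H_{kl}|\le2c^*Lp^\nu/\kappa$, where the sum runs over these indices. Thus
\[
E\|Ub''\|_2^2\le Cm\big\{(\log p)^4/n+p^{-\nu}\big\}=o(m),
\]
and $E\|U(\pi-b)\|_2^2\le\kappa m$. \hfill$\square$

\medskip
For the lower bounds we rescale (\ref{LM}) to $Y=y/\sigma\sim N(U\theta,I)$ with $\theta=\sqrt n\beta/\sigma$, so that $\lambda$ becomes $t$. We treat the two counts together by setting
\begin{equation}\label{choices}
\begin{array}{lll}
\Delta=4w,&\kappa=(400w)^{-2}&\hbox{for }N^*,\\[2pt]
\Delta=8Kt,&\kappa=\nu/(256K^2)&\hbox{for }M^*.
\end{array}
\end{equation}
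Mutual information is denoted by $\Inf$.

\begin{lemma}\label{lm-2}
Let $1\le m\le n$. Let $\theta$ be jointly distributed with $\omega$, with $\sigma\theta/\sqrt n\in\scrB$, and let $Y\sim N(U\theta,I)$ given $(\omega,\theta)$. Call $i$ good if $j_i$ occurs only once among $j_1,\ldots,j_m$ and $\xi_i\theta_{j_i}\ge\Delta/2$. Suppose that
\begin{equation}\label{prior}
\Inf(\omega;Y)\le2\kappa\Delta^2m,\qquad E\#\{\hbox{good }i\}\ge0.9m,\qquad E\#\{j:|\theta_j|>t\vee(\Delta/8)\}\le2m .
\end{equation}
Then $N^*(\scrB;w)\ge m/8$ under the first choice in (\ref{choices}), and $M^*(\scrB;K)\ge m/8$ under the second.
\end{lemma}

{\bf Proof.} Let $\htheta$ be any estimator. Since the $\omega_i$ are independent, $\sum_i\Inf(\omega_i;Y)\le2\kappa\Delta^2m$.

Consider the first choice, and let $N$ be the supremum in (\ref{N}) for this estimator. If $\omega_i$ and $Y$ were independent, the event $\{\xi_i\htheta_{j_i}>0\}$ would have probability at most $1/2$. The inequalities of Pinsker and Jensen therefore give
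\[
\sum_iP(\xi_i\htheta_{j_i}>0)\le m\big(1/2+\sqrt\kappa\,\Delta\big)=0.51m .
\]
For good $i$, the event occurs whenever $|\htheta_{j_i}-\theta_{j_i}|\le w$. Given $(\omega,\theta)$, this has probability at least $2/3$ for all but at most $N$ of the good $i$. Hence $(2/3)(0.9m-N)\le0.51m$, and $N\ge m/8$.

Consider the second choice, and suppose that the supremum in (\ref{M}) is less than $m/8$. Let $\widehat S=\{j:|\htheta_j|>2Kt\}$. The error at $j$ exceeds $Kt$ if $j\in\widehat S$ and $|\theta_j|\le Kt$. It also does so if $j=j_i\notin\widehat S$ for a good $i$. Thus $E|\widehat S|\le3m$ and $\sum_iP(j_i\in\widehat S)\ge3m/4$. If $\omega_i$ and $Y$ were independent, $\{j_i\in\widehat S\}$ would have probability at most $3m/p$. By data processing,
\[
\Inf(\omega_i;Y)\ge P(j_i\in\widehat S)\log\{p/(3m)\}-\log2 .
\]
The average of the right-hand side over $i$ is at least $1.5\nu\log p-2$. This contradicts $2\kappa\Delta^2=\nu\log p$. \hfill$\square$

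\medskip
{\bf Proof of Theorem \ref{th-lower}.} We construct priors satisfying (\ref{prior}), in the order (ii), (iii), (i). In each case we use the bound $\Inf(\omega;Y)\le E\KL(P_{Y|\omega}\,\|\,N(0,I))$. The expected number of $i$ for which $j_i$ is repeated is at most $m^2/p=o(m)$.

(ii) For a small constant $c_1$, let
\begin{equation}\label{m}
m=\big\lfloor c_1s^2(\log p)^2/(\Delta^2n)\big\rfloor .
\end{equation}
The assumed ranges of $s$ give $C_\kappa(\log p)^2\le m\le n/\log p$, once $C$ is chosen large in terms of $c_1$. Take $b$ from Lemma \ref{lm-1}. Let $\Omega$ be the event that each of the three random quantities in (\ref{b-bounds}) is at most 100 times the bound stated there. Then $P(\Omega)\ge0.97$.

Put $\theta=\Delta(\pi-b)$ on $\Omega$ and $\theta=0$ otherwise. For small $c_1$,
\[
\|\theta\|_1\le\Delta(1+100C_\kappa)\sqrt{mn/\log p}\le st,
\]
so that $\beta\in\scrB_1(s)$. Moreover, $\Inf(\omega;Y)\le E\|U\theta\|_2^2/2\le\kappa\Delta^2m/2$. On $\Omega$, at most $64\|b\|_2^2=o(m)$ entries of $b$ exceed $1/8$ in magnitude. This gives the other two conditions in (\ref{prior}), and Lemma \ref{lm-2} applies.

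(iii) Let $m=\lfloor c_1s^2(\log p)/(\Delta^2n)\rfloor\le n$, which we may assume to be positive. Let $b$ be the orthogonal projection of $\pi$ to the row space of $U$. Then $U(\pi-b)=0$, $E\|b\|_2^2\le mn/p$ and $E\|b\|_1\le\sqrt{mn}$. We repeat the proof of (ii) with $\Omega=\{\|b\|_1\le100\sqrt{mn},\ \|b\|_2^2\le100mn/p\}$.

(i) Let $m$, $b$ and $\Omega$ be as in (ii), and again put $\theta=0$ outside $\Omega$. Fix $\omega\in\Omega$. We round $\Delta b$ to a sparse vector with entries $\pm\Delta_0$, where $\Delta_0^2=c_2\log p$. The constant $c_2\le\nu/8$ is chosen small first, and $c_1$ in (\ref{m}) is then chosen small in terms of $c_2$. Note that $\Delta/\Delta_0=O(1)$.

Let $J=\{k:\Delta|b_k|/\Delta_0>p^{-\nu/4}\}$. The bound on $\|b\|_2^2$ gives $|J|=o(m)$. Put $\mu_k=\Delta|b_k|/\Delta_0$ for $k\notin J$ and $\mu_k=0$ for $k\in J$. Then
\[
\max_k\mu_k\le p^{-\nu/4},\qquad\sum_k\mu_k\le100C_\kappa\sqrt{c_1/c_2}\,s\le s/200 .
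\]
With independent Bernoulli$(\mu_k)$ variables $B_k$, define
\[
\theta=\Delta\pi-\Delta\sum_{k\in J}b_ke_k-\Delta_0\sum_kB_k\sgn(b_k)e_k,\qquad W=\sum_k(B_k-\mu_k)\sgn(b_k)u_k,
\]
so that $U\theta=\Delta U(\pi-b)-\Delta_0W$. The prior will be this distribution conditioned on an event defined below.

Let $\psi(x)=e^x+e^{-x}-2$. Then $\psi(x)\le x^2e^{|x|}$ and $Ee^{x(B_k-\mu_k)}\le e^{\mu_k\psi(x)}$. Hence, for all $f\in\R^n$,
\begin{equation}\label{mgf}
Ee^{f^TW}\le\exp\Big\{\sum_l\mu_l\psi(f^Tu_l)\Big\}.
\end{equation}
Let $q_k=\sum_l\mu_l\psi(\Delta_0^2g_{kl})$. Call a pair $(k,l)$ exceptional if $|g_{kl}|>\sqrt{c^*/d}$. For all other pairs, $\Delta_0^2|g_{kl}|\le1$. The numbers $g_{kl}^2$, restricted to the exceptional pairs, form a symmetric matrix with row sums at most $c^*$. Since $s\le n/(\log p)^3$ and $e^{\Delta_0^2}\le p^{\nu/8}$, we obtain for small $c_2$
\[
q_k\le e\Delta_0^4c^*s/d+c^*\Delta_0^4p^{\nu/8}p^{-\nu/4}\le1 .
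\]
The same splitting and the definition of $\Omega$ give, again for small $c_2$,
\begin{equation}\label{q}
\sum_k\mu_kq_k\le\Delta^2\Delta_0^2\Big\{e\sum_{k,l}|b_kb_l|g_{kl}^2+c^*p^{\nu/8}\|b\|_2^2\Big\}
\le\Delta^2m\{100eC_\kappa c_2+o(1)\}\le\frac{\kappa\Delta^2m}{1600}.
\end{equation}
Let $V(W)=\sum_k\mu_k\psi(\Delta_0^2u_k^TW)$. By (\ref{mgf}) with $f=\pm\Delta_0^2u_k$,
\[
EV(W)\le\sum_k2\mu_k(e^{q_k}-1)\le4\sum_k\mu_kq_k .
\]
By (\ref{q}) and Markov's inequality, the event
\[
\mathcal E=\Big\{V(W)\le\kappa\Delta^2m/4,\quad\sum_kB_k\le s/2\Big\}
\]
has probability at least $0.98$. We now condition the $B_k$ on $\mathcal E$.

Since $m\le s/\log p$, the resulting $\theta$ satisfies $\|\theta\|_0\le m+|J|+s/2\le s$. Each $B_k$ equals one with conditional probability at most $2p^{-\nu/4}$. An index $i$ is good if $j_i$ is not repeated, $j_i\notin J$ and $B_{j_i}=0$. Also $\Delta_0\le t$, so at most $m+|J|$ entries of $\theta$ exceed $t$ in magnitude. The last two conditions in (\ref{prior}) follow.

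It remains to bound the information. Let $P_0$ be the law of $-\Delta_0W+N(0,I)$, and let $D=\KL(P_0\,\|\,N(0,I))$. For two independent copies $W,W'$ from the conditioned law, Jensen's inequality gives $D\le\log E\exp(\Delta_0^2W^TW')$. We remove the conditioning on $W$, at the cost of a factor $1/0.98$, and apply (\ref{mgf}) with $f=\Delta_0^2W'$. Since $V(W')\le\kappa\Delta^2m/4$,
\[
D\le1+\kappa\Delta^2m/4 .
\]
Let $\bar v$ be the mean of $P_0$. The translate of $P_0$ by a vector $v$ has divergence $D+v^T\bar v+\|v\|_2^2/2$ from $N(0,I)$. Taking $v=-\bar v$ shows that $\|\bar v\|_2^2\le2D$, so this divergence is at most $2D+\|v\|_2^2$ for every $v$. The law of $Y$ given $\omega$ is the translate by $v=\Delta U(\pi-b)$. Averaging over $\omega$, we find
\[
\Inf(\omega;Y)\le2+\kappa\Delta^2m/2+\kappa\Delta^2m\le2\kappa\Delta^2m,
\]
because $m\to\infty$. Lemma \ref{lm-2} completes the proof. \hfill$\square$

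\medskip
{\bf Proof of Theorem \ref{th-sim}.} The probability that $|\zeta^T\varepsilon|>4\sigma\|\zeta\|_2\sqrt{k\log p}$ for some $k\le n$ and $\zeta\in\scrT_k$ is at most $\sum_{k\ge1}4(n+1)(2p)^kp^{-8k}\le1/p$. Let $\Omega_0$ be the event that this does not happen and (\ref{pilot}) holds. Then $P(\Omega_0)\ge1-4/p$.

On $\Omega_0$, the true $\beta$ is feasible in (\ref{refit}). Thus $h=\beta-\init$ satisfies
\begin{equation}\label{feasible}
\|h\|_1\le2C_1s\lambda,\qquad|\zeta^TXh|\le20\sigma\|\zeta\|_2\sqrt{k\log p}\quad\forall\,\zeta\in\scrT_k,\ k\le n .
\end{equation}
For $a\in\scrA_k$ with $m$ nonzero entries, Proposition \ref{prop-1} (i) yields
\begin{equation}\label{key}
|a^Th|\le|\zeta(a)^TXh|/n+\|X^T\zeta(a)/n-a\|_\infty\|h\|_1\le C\lambda\sqrt m\Big(\sqrt k+s\sqrt{(\log p)/n}\Big).
\end{equation}
Take $k=m$, and let $a$ carry the signs of the $m$ largest entries of $h$. Then $a^Th\ge m|h|_{(m)}$, which gives (\ref{profile}). The last assertion is the case $m=\lfloor s^2(\log p)/n\rfloor+1$. \hfill$\square$

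\medskip
{\bf Proof of Theorem \ref{th-ind}.} In both cases the hypothesis on $m_*$ implies $s(\log p)/n\to0$. We work on the event $\Omega_0$ of the preceding proof.

(i) Since $a^TRh=(Za)^TXh/n-a^Th$, it follows from (\ref{S1}), (\ref{feasible}) and (\ref{key}) that
\begin{equation}\label{key-R}
|a^TRh|\le C\lambda\sqrt m\Big(\sqrt k+s\sqrt{(\log p)/n}\Big)
\end{equation}
for all $a\in\scrA_k$ with $m\le d$ nonzero entries. Let $\Gamma=2\sqrt2\,C_1C_2s(\log p)/\sqrt n$, so that $\|h\|_1\max_{j,l}|R_{jl}|\le\Gamma\sigma/\sqrt n$. If $\Gamma\le\delta$ or $h=0$, the count in (\ref{count}) is zero. Otherwise let
\[
k=\big\lceil32(\Gamma/\delta)^2\log(4p)\big\rceil\le Cs^2(\log p)^3/(n\delta^2).
\]
The hypothesis $m_*<d$ ensures that $k\le n$.

Draw $l_1,\ldots,l_k$ independently with probabilities $|h_l|/\|h\|_1$, and let $v=\sum_i\sgn(h_{l_i})e_{l_i}$. Each entry of $(\|h\|_1/k)Rv$ is an average of $k$ iid variables that are bounded by $\Gamma\sigma/\sqrt n$ in magnitude, and its mean is the corresponding entry of $Rh$. By Hoeffding's inequality and a union bound, with probability at least $1/2$,
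\begin{equation}\label{maurey}
\big\|(\|h\|_1/k)Rv-Rh\big\|_\infty\le\delta\sigma/(4\sqrt n).
\end{equation}
Fix a $v$ with this property. Suppose that at least $m$ entries of $Rh$ exceed $\delta\sigma/\sqrt n$ in magnitude, for some $m\le d$. Let $a\in\scrA_k$ be the pattern of the $m$ largest entries of $Rv$. By (\ref{maurey}), the $m$ largest entries of $(\|h\|_1/k)Rv$ exceed $3\delta\sigma/(4\sqrt n)$ in magnitude. A second use of (\ref{maurey}) gives $a^TRh\ge m\delta\sigma/(2\sqrt n)$. By (\ref{key-R}),
\[
m\le C\delta^{-2}(\log p)\{k+s^2(\log p)/n\}\le m_*,
\]
if the constant in $m_*$ is large enough. This rules out $m=\lfloor m_*\rfloor+1\le d$ and proves (\ref{count}).

(ii) Take the constant in $m_*$ to be at least one, so that $s\le n/(\log p)^2$ and $k=\lceil s\rceil\le d$. Split the indices into blocks $B_0,B_1,\ldots$ of size $k$ in decreasing order of $|h_j|$. By (\ref{profile}),
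\[
\|h_{B_0}\|_2^2\le C\lambda^2\{k+s^2(\log p)(1+\log k)/n\}\le Cs\lambda^2 .
\]
Also $\sum_{i\ge1}\|h_{B_i}\|_2\le\|h\|_1/\sqrt k\le C\sqrt s\lambda$. Thus (\ref{S2}) gives, for every $|B|\le k$,
\[
\|(Rh)_B\|_2^2\le Cs^2\lambda^2(\log p)/n\le m_*\delta^2\sigma^2/n .
\]
Since $\lfloor m_*\rfloor+1\le k$, (\ref{count}) follows.

For the coverage statement, let $p_j=P(|(Rh)_j|>\delta\sigma/\sqrt n,\ \Omega_0)$. Then $\sum_jp_j\le m_*$, so $p_j\le\delta$ for all but at most $m_*/\delta$ indices. For such $j$, since $\tau_j\ge n^{-1/2}$, the variable $(\hbeta_j-\beta_j)/(\sigma\tau_j)$ is within $\delta$ of a standard normal variable with probability at least $1-\delta-4/p$. The density of $|N(0,1)|$ is bounded by one, and $\hsigma/\sigma\to1$ by Proposition \ref{prop-1} (ii). The assertion follows. \hfill$\square$

\medskip
{\bf Proof of Theorem \ref{th-exact}.} The lower bounds are those of Theorem \ref{th-lower}. Since $\scrB_0(s)\subset\scrB_1(s)$, it suffices to prove the upper bounds for $\scrB_1(s)$. Theorem \ref{th-sim} gives $M^*\le s^2(\log p)/n+4$, which proves (i).

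For (ii) and (iii), apply Theorem \ref{th-ind} (ii) and (i), respectively, with $\delta=1$. Its hypotheses on $m_*$ hold in the stated ranges. All but at most $5m_*$ indices have $p_j\le1/5$. Since $\tau_j\le C_2/\sqrt n$, these indices satisfy
\[
P\big(|\hbeta_j-\beta_j|>w\sigma/\sqrt n\big)\le1/5+P(|N(0,1)|>2)+4/p\le1/3 .
\]
Hence $N^*\le5m_*$. \hfill$\square$

\medskip
{\bf Proof of Proposition \ref{prop-2}.} Let $\widehat\Sigma=\widetilde X^T\widetilde X/n$, $\Theta=\Sigma^{-1}$ and $A,A'\in\{I,\Theta\}$. For fixed unit vectors $a$ and $a'$, the quantity $a^TA(\widehat\Sigma-\Sigma)A'a'$ is an average of $n$ iid centered variables with bounded subexponential norm. By Bernstein's inequality, it exceeds $x\le1$ in magnitude with probability at most $2e^{-cnx^2}$. We take $1/4$-nets on all supports of size $k$, which gives at most $(9p)^{2k}$ pairs $(a,a')$. For small $c_0$, it follows that with probability tending to one,
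\begin{equation}\label{rmt}
\big\|\{A(\widehat\Sigma-\Sigma)A'\}_{B,B'}\big\|\le C\sqrt{k(\log p)/n}\quad\hbox{whenever }|B|\vee|B'|\le k\le d,
\end{equation}
where $C$ does not depend on $c_0$.

Let $D_j=\widehat\Sigma_{jj}^{1/2}$ and $Q=\Theta\widehat\Sigma$. By (\ref{rmt}), $D_j\to1$ and $Q_{jj}\to1$ uniformly in $j$. The case $A=A'=I$ gives (\ref{src}) for small $c_0$. Put $z_j=(D_j/Q_{jj})\widetilde X\Theta e_j$. Then $z_j^Tx_j=n$ and $R_{jk}=D_jQ_{jk}/(Q_{jj}D_k)$ for $j\ne k$. The case $(A,A')=(\Theta,I)$ gives (\ref{S2}) and the first part of (\ref{S1}). The case $A=A'=\Theta$ gives the second part. \hfill$\square$

\medskip
{\bf Proof of Proposition \ref{prop-3}.} Let $U$ be block diagonal. Its first block is $s\times s$, with unit columns and $g_{jk}=1/s$ for $j\ne k$. The Gram matrix of this block has eigenvalues in $[1/2,2]$. The second block is $(n-s)\times(p-s)$, with unit columns, coherence $O(\sqrt{(\log p)/n})$, and sparse eigenvalues as in (\ref{src}). It exists by (\ref{rmt}) with $\Sigma=I$. Then $X=\sqrt nU$ satisfies (\ref{src}), and (\ref{S1}) holds with $Z=X$.

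Let $\beta_j=\lambda/8$ for $j\le s$ and $\beta_j=0$ otherwise, and let $Y=y/\sigma$. For $j\le s$, the mean of $u_j^TY$ is $(2-1/s)t/8$. For $j>s$ it is zero. With probability tending to one,
\[
\max_{j\le s}|u_j^TY|\le t/4+\sqrt{2\log s}\le t,\qquad\max_{j>s}|u_j^TY|\le t .
\]
Also $\|Y\|_2/\sqrt n\to1$ in probability. Hence $\|X^Ty\|_\infty/n<\lambda_0\|y\|_2/\sqrt n$ with probability tending to one. In this event, the optimality conditions show that the scaled Lasso is zero and $\hsigma=\|y\|_2/\sqrt n$. The LDPE is then $X^Ty/n$, so that for $j\le s$,
\[
\sqrt n(\hbeta_j-\beta_j)/\sigma=(1-1/s)t/8+u_j^T\varepsilon/\sigma .
\]
Since $t\to\infty$ and $\tau_j=n^{-1/2}$, the coverage probability tends to zero uniformly in $j\le s$. \hfill$\square$

\end{document}
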